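# Counting Features Determine a Monotone Concept Only If It Is a Union of Conjunctive Queries with Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which concepts can be computed, on all databases at once, from finitely many numerical features. Our features are built from conjunctive queries with inequalities by linear combination, multiplication and summation over the active domain. They include COUNT, COUNT DISTINCT, nested sums of counts, and one level of NOT EXISTS. Queries have no constants, and schemas may have denial constraints. We prove that a concept preserved under insertions is a function of finitely many such features if and only if it is a union of conjunctive queries with inequalities. In that case, a linear classifier over plain join counts suffices. The result gives a preservation theorem on finite databases, and it characterizes the subgraph-closed graph classes determined by finitely many homomorphism counts. It fails if a second level of NOT EXISTS is allowed.

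## 1 Introduction

Kimelfeld and Ré [7, 8] formalize feature engineering as the search for database queries whose values let a classifier separate positive from negative entities. Their features are Boolean, and they name numerical features as a direction for future work. Counts are the basic numerical features over a database, and on a single training instance they are as strong as possible: join counts distinguish any two entities not related by an automorphism [9]. A deployed list of features, however, must also work on databases that have not yet been seen. For which concepts does a finite list of counts do that?

We answer this question for all *monotone* concepts, in which a positive entity stays positive when facts are inserted. Examples include lying on a cycle, having two disjoint paths to flagged accounts, and every query of Datalog with inequalities. We allow the aggregate features of Section 2.2, an arbitrary classifier, and a schema with denial constraints. We show that a monotone concept can be computed in this way only if it already amounts to the presence of one of finitely many patterns. The proof shows that a database whose small parts all look negative can be padded until its feature vector equals that of a negative example.

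## 2 Formal Framework

We adapt the framework of [7] to numerical features.

### 2.1 Relational Formalism

A *conjunctive query with inequalities* (CQ≠) is an existentially quantified conjunction of relational atoms, equalities and inequalities y ≠ z. It has no constants, and each quantified variable occurs in a relational atom. A finite union of such queries is a UCQ≠.

An *entity schema* consists of a finite signature, a distinguished relation symbol E, and a finite set of *denial constraints*. Each constraint forbids a Boolean CQ≠. Functional dependencies are a special case. An *instance* I is a finite set of facts satisfying the constraints, and adom(I) is the set of elements that occur in it. We fix an arbitrary entity schema.

### 2.2 Aggregate Features

*Aggregate queries* form the smallest class that

- contains the rational constants and the 0/1 indicator of every CQ≠,
- is closed under addition and multiplication, and
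- contains Σ_y f whenever it contains f, where y ranges over adom(I).

An *aggregate feature* is an aggregate query whose free variables are among a tuple x̄ that stands for an entity. A *counting CQ* is an aggregate feature Σ_ȳ φ(x̄, ȳ), where φ is a conjunction of relational atoms and equalities.

Boolean combinations of indicators are polynomials in them. So an aggregate feature can count the distinct answers to any Boolean combination of CQ≠ queries. For example,

Σ_y [∃z Order(x,z) ∧ Item(z,y)] · (1 − [∃u Review(x,y,u)])

is the number of distinct products that x ordered and never reviewed. Maximization and arithmetic on attribute values are not included.

### 2.3 Classification Framework

An *example* is a pair (I, e), where I is an instance containing the fact E(e). If (I, e) and (I′, e) are examples with I ⊆ I′, then the second is an *extension* of the first, and the first is a *subexample* of the second. A *concept* is a class of examples closed under isomorphism. It is *monotone* if it is closed under extensions.

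A *statistic* Π is a finite sequence of aggregate features. It assigns a vector Π(I, e) ∈ ℝⁿ to each example. A *classifier* is any function γ : ℝⁿ → {−1, 1}. It is *linear* if, for some weight vector u, it accepts exactly the vectors v with u·v ≥ 0.

## 3 Feature Engineering

### 3.1 Uniform Separability

Separability is studied in [2, 7, 8] for one training instance. We consider it over all instances.

**Problem 1 (Uniform separability).** Given concepts Pos and Neg, determine whether there are a statistic Π and a classifier γ that *separate* them, meaning that γ ∘ Π is 1 on Pos and −1 on Neg.

**Theorem 1.** *Let Pos be a concept closed under extensions, and let Neg be a concept closed under subexamples. The following are equivalent.*

1. *Some statistic and some classifier separate Pos from Neg.*
2. *Some statistic of counting CQs and some linear classifier separate Pos from Neg.*
3. *Some UCQ≠ is true on Pos and false on Neg.*

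The main implication rests on the next theorem, which we prove in Section 4.

**Theorem 2.** *Let Π be a statistic, and let Neg be a concept closed under subexamples. There is a number K with the following property. If all subexamples of (I, e) with at most K facts belong to Neg, then some extension of (I, e) has the same Π-vector as some member of Neg.*

*Proof of Theorem 1.* Clearly (2) implies (1).

Assume (1), and take K from Theorem 2. Every member of Pos has a subexample outside Neg with at most K facts, since otherwise one of its extensions would share its vector with a member of Neg. Up to isomorphism, finitely many examples outside Neg have at most K facts. Containing an isomorphic copy of one of them is expressible by a UCQ≠. This query is true on Pos, and it is false on Neg because Neg is closed under subexamples. This gives (3).

Assume (3). Let t(x̄) be the total number of satisfying assignments to the quantified variables, summed over the disjuncts. Replacing each [y ≠ z] by 1 − [y = z] writes t as an integer combination of counting CQs. The query holds of an entity exactly when t(x̄) − E(x̄)/2 ≥ 0. This gives (2). ∎

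### 3.2 Monotone Concepts

A statistic *determines* a concept if membership in the concept depends only on the feature vector. Taking Neg to be the complement of Pos gives our main result.

**Corollary 1.** *A monotone concept is determined by a statistic if and only if it is definable by a UCQ≠. In that case it is computed by a linear classifier over counting CQs.*

Here are some consequences. A query of Datalog with inequalities is determined by a statistic only if its recursion can be eliminated.

Next, a subgraph-closed class of finite graphs is determined by finitely many homomorphism counts hom(F, ·) if and only if it has finitely many minimal forbidden subgraphs. To see this, read an instance with a unary E and a binary R as the simple graph on adom(I) underlying R. Its homomorphism counts are aggregate features, and lying outside the class is monotone. Corollary 1 then bounds the size of the minimal forbidden subgraphs. The converse holds because subgraph counts are linear combinations of homomorphism counts.

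Corollary 1 also gives a preservation theorem. Consider Boolean combinations of formulas ∀ȳ φ, where φ is a Boolean combination of CQ≠ queries. These include all constant-free disjunctive embedded dependencies. Each such formula is determined by its numbers of violations. So if it is preserved under insertions on finite instances, it is equivalent there to a UCQ≠.

Finally, Theorem 1 applies to classifiers that are not monotone. Given any γ and Π, let Pos consist of the examples all of whose extensions are accepted, and Neg of those all of whose subexamples are rejected. A single UCQ≠ agrees with γ ∘ Π on both sets.

The closest earlier results concern homomorphism counts. Chen, Flum, Liu and Xun [4] show that finitely many such counts determine every Boolean combination of universal sentences. They also show that such counts cannot determine certain individual properties, including planarity and 3-colorability. Ten Cate, Dalmau, Kolaitis and Wu [12] show that, for classes closed under homomorphic equivalence, finitely many counts are no stronger than finitely many existence tests. Their classes need not be monotone. Corollary 1 needs no invariance under homomorphisms, and its features may use projection and negation. Impossibility results of this general kind go back to Minsky and Papert [10].

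### 3.3 Limits of the Result

Inequalities are needed in Corollary 1, as "e has at least two R-successors" shows. Monotonicity is needed too: "e has more R-successors than S-successors" is linear in counts, but is not a Boolean combination of CQ≠ queries.

Rossman [11] proved that first-order queries preserved under homomorphisms on finite structures are unions of conjunctive queries. The analogue for insertions is false, by a construction of Ajtai and Gurevich [1]. The following example, in the spirit of theirs, shows that failure occurs one quantifier block beyond our features.

**Proposition 1.** *Over a schema without constraints, there is a monotone concept that is not definable by a UCQ≠ but is definable as ∃ȳ ∀z̄ φ, with φ a Boolean combination of CQ≠ queries.*

*Proof.* Let E be unary and let R, S be binary. Write row(x) = {y : R(x,y)}. Call (I, e) *broken* if S is not a partial injection or some S-fact ends in e. In an unbroken example, the S-facts starting from e form a simple path e = x₁, x₂, ….

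The concept holds if the example is broken, or if for some n we have row(xᵢ) ⊇ {x₁,…,xᵢ} for all i ≤ n, with strict inclusion for i = n. This is monotone. The path x₁,…,xₙ with exactly the required R-facts, including one fact R(xₙ,u) for a fresh u, is a minimal positive example. Since n is arbitrary, no UCQ≠ defines the concept.

Let exact(x) be the conjunction of these conditions:

- row(e) = {e} and e ∈ row(x);
- each y ∈ row(x) other than x has an S-successor in row(x);
- each S-successor z of such a y satisfies row(z) = row(y) ∪ {z}.

This is a universally quantified Boolean combination of CQ≠ queries. In an unbroken example, following the path from e shows that exact(x) holds if and only if x = x_k for some k and row(xᵢ) = {x₁,…,xᵢ} for all i ≤ k. By considering the least n, we see that the concept holds exactly when the example is broken, or row(e) ⊋ {e}, or some x, z satisfy exact(x), S(x,z) and row(z) ⊋ row(x) ∪ {z}. This has the required form. ∎

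## 4 Proof of Theorem 2

We work relative to a limit M of hypothetical counterexamples. We rewrite the features in terms of basic counts that carry a well-founded order. A maximal count turns out to be either a polynomial in smaller ones, or adjustable, without affecting the others, by adding pieces of M.

We use the sunflower lemma [6] and Łoś's theorem. Cloning followed by interpolation is a standard technique for counting query answers [3]. The idea of adjusting connected counts independently goes back to Erdős, Lovász and Spencer [5].

### 4.1 Approximating a Structure

A *structure* is a set of elements with a set of facts over them. Elements that occur in no fact are allowed, and constraints are ignored until the end of Section 4.6. A *substructure* has a subset of the elements and a subset of the facts. An *embedding* is an injective map that preserves facts.

Fix a possibly infinite structure M, and call its elements *parameters*. The letters H, I, J denote finite structures.

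Let X be a finite set of parameters. A structure H containing X is *(X,k)-close* if every substructure of H or of M that consists of X and at most k further elements embeds in the other structure, fixing X pointwise. Enlarging X or k strengthens this condition. A statement holds *for close H* if, for some (X,k), it holds for all (X,k)-close H.

A *patch* P is a finite structure whose elements are divided into *anchors* and *new elements*, such that each fact contains a new element. If H contains the anchors, H + P is obtained by adding a copy of P with fresh new elements. Similarly, H + nP adds n copies.

A patch is *replicable* if its anchors are parameters and, for every finite set Z of parameters, some embedding P → M fixes the anchors and sends the new elements outside Z. Sums of replicable patches are replicable. So are patches obtained from them by deleting facts and new elements.

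**Lemma 1.** *Let P be replicable with anchors in X, and let H be (X,k)-close. Then H + P is (X,k)-close. If H ⊆ M, the fresh elements can be chosen so that H + P ⊆ M.*

*Proof.* To embed a small substructure of H + P in M, first embed its part in H, and then choose a copy of P whose new elements avoid that image. Small substructures of M already embed in H. The last claim follows directly from replicability. ∎

Call a finite set of functions on structures *matchable* if, for every (X,k), the following holds for close I: there are (X,k)-close structures I′ ⊇ I and J ⊆ M on which all the functions agree.

The empty set is matchable, since M has a finite (X,k)-close substructure for every (X,k). Moreover, a finite set of functions is matchable if, on close structures, each of them is a polynomial in the members of a matchable set.

### 4.2 Petals

Fix a positive integer w. A *petal* is a nonempty set of relational atoms with at most w distinct arguments. The arguments are divided into *inner variables* and *roots*, and roots are variables or parameters. Every atom must contain an inner variable, and the inner variables must be connected through the atoms. Petals are identified up to renaming inner variables. A *proper subpetal* is a proper subset of the atoms that is again a petal.

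Up to injective renaming of roots, there are finitely many petals. Number these classes 1,…,p, in order of the number of inner variables and then the number of atoms. The number of its class is the *rank* of a petal.

Given distinct values for the roots, a *copy* of a petal α is an injective assignment to its inner variables that avoids the root values and satisfies all atoms. The *threshold atom* θ_α^N, for N ≥ 1, equals 1 if the root values are distinct and α has N copies with pairwise disjoint images. Otherwise it equals 0. Its rank is that of α.

An *expression* is built from rational constants, equalities, relational atoms and threshold atoms by addition, multiplication, and summation over all elements. Its rank is the largest rank of a threshold atom in it, or 0 if there is none.

**Lemma 2.** *Let α₁,…,α_k be petals of rank at most i whose roots are among x̄. Let D be the indicator that the values of x̄ are distinct and that α₁,…,α_k have pairwise disjoint copies avoiding x̄.*

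*(a) For every N, some expression of rank less than i equals D whenever θ_{α_j}^N = 0 for all j.*

*(b) D is an expression of rank at most i.*

*Proof.* Distinctness is an expression of rank 0, so assume that the values of x̄ are distinct.

(a) Put L₀ = max(N, |x̄| + kw, 2) and L_s = wL_{s−1} + 1. Let α be one of the petals, and let Y be a nonempty set of its inner variables. Regard the variables of Y as roots. The atoms that still contain an inner variable then split into petals β with fewer inner variables, and hence of smaller rank.

A *seed* of α with domain Y is an injective assignment to Y that avoids the root values of α, satisfies the atoms with no remaining inner variable, and satisfies θ_β^{L_{|Y|}} for each of these β. A seed is *minimal* if no proper restriction of it is a seed. Every copy is a seed, and every seed restricts to a minimal one.

We claim that if θ_α^N = 0, the number of minimal seeds is bounded independently of the structure. Suppose there are sufficiently many with domain Y, and put L = L_{|Y|−1}. Apply the sunflower lemma to their images, and then the pigeonhole principle to the positions of the kernel elements. This gives L minimal seeds that agree on some Y′ ⊊ Y and have pairwise disjoint images outside Y′.

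Extend these seeds to copies of α, one petal β at a time, always avoiding the elements already used. This is possible because at most wL elements are used and each β has more than wL disjoint copies. The resulting L copies are disjoint outside Y′. If Y′ is empty, this contradicts θ_α^N = 0. Otherwise their common restriction to Y′ is a seed, contradicting minimality. This proves the claim.

Let h count the tuples of minimal seeds of α₁,…,α_k whose images are pairwise disjoint and avoid x̄. Then h is an expression of rank less than i. Disjoint copies restrict to such a tuple. Conversely, such a tuple extends greedily to disjoint copies, since L₁ > |x̄| + kw. So D = 1 exactly when h > 0. Under the hypothesis, h is at most some constant B, and therefore D = 1 − ∏_{t=1}^{B} (1 − h/t).

(b) Take N > |x̄| + kw. A petal with N disjoint copies can be dropped from the list without changing D. Split into cases according to the values of the θ_{α_j}^N, and apply (a) to the remaining petals. ∎

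We record two consequences. First, for N ≤ N′ there is an expression T of smaller rank than α such that

θ_α^N = T whenever θ_α^{N′} = 0.  (1)

Second, the indicator of a CQ≠ with at most w variables is an expression. Indeed, split into cases according to which variables are equal. Each case is a conjunction of equalities, relational atoms and an indicator D.

### 4.3 Terms

A *term* τ consists of a finite set V of variables, a finite set X of parameters, and a finite set of *items*. An item is a relational atom or a threshold atom, with arguments or roots in V ∪ X. Different threshold items have different petals. The value τ(H) is the number of injective assignments V → H ∖ X that satisfy all items.

Every expression without free variables is a linear combination of terms. To see this, multiply out, move the summations outside, and split according to the equalities among variables and parameters. If two atoms acquire the same petal, keep the larger threshold.

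The *profile* of a term lists its numbers of threshold items of ranks p, p−1, …, 1, then its number of relational items, and then its number of variables. We order profiles lexicographically. This is a well-order.

Two terms are *compatible* if the following holds for every rank i: if they have equally many items of each rank above i, then all their items of rank i have one and the same threshold. A set of terms is *coherent* if any two members, equal or not, are compatible. We say that σ is *below* τ if they are compatible and σ has a smaller profile.

Enlarging X changes a term by a sum of terms in which some variables are replaced by distinct new parameters. These have the same ranks and thresholds, and fewer variables. We use this without further comment.

**Lemma 3.** *Let τ be compatible with itself.*

*(a) Let σ be compatible with τ, with profile at most that of τ. In the sum defining σ, make one or more changes of the following kinds: replace a threshold item by an expression of smaller rank, delete an item, or delete a variable that no longer occurs. The result is a linear combination of terms below τ.*

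*(b) Every finite set of terms lies in the span of a finite coherent set. If the given terms are below τ, the new ones can be taken below τ.*

*Proof.* (a) Expand the result into terms. The surviving variables of σ remain distinct from each other and from its parameters, so its surviving items remain distinct and keep their ranks. Consider the first coordinate of the profile at which a change was made. Each resulting term retains the items of σ at earlier coordinates, and has a proper subset of the items or variables at that coordinate. It is therefore below τ.

(b) By (1), for N ≤ N′ we have the identity

θ_α^N = T + (1 − T) θ_α^{N′}.

For i = p,…,1 in turn, use it to raise all thresholds of rank i to a common value. This step does not alter items of higher rank, so the final set is coherent.

For the second claim, at step i modify only the terms whose profile differs from that of τ at some rank above i. The resulting terms are still below τ. The other terms already have the threshold of τ at rank i, or have no items of that rank. The final set is again coherent. ∎

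### 4.4 Primitive Terms

Let τ have variable set V and item set A, and suppose that every item involves a variable of V. A *clone* of a petal consists of its atoms, with fresh elements for the inner variables. For S ⊆ A and m ≥ 1, let P_S^m be the patch consisting of

- the elements V and the relational items in S,
- m clones of the petal of each threshold item in S, and
- m clones of each proper subpetal of the petal of each threshold item in A.

Its anchors are the parameters in the items of τ. The last group of clones does not depend on S.

We call τ *primitive* if the following hold.

- **(P1)** V is nonempty, every item involves a variable of V, and V is connected through the items.
- **(P2)** P_A^m is replicable for every m.
- **(P3)** For every m, each threshold item a is false in M + P_{A∖{a}}^m, where the variables denote the added copy of V.

These conditions do not depend on X.

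**Lemma 4.** *Let τ be compatible with itself and not primitive. On close structures, τ is a polynomial in terms below τ.*

*Proof.* Suppose that (P1) fails. An item involving no variable of V is constant on close structures, so it can be deleted or it makes τ zero. A term with no items and no variables is 1. If V splits into two nonempty parts not linked by any item, let τ₁ and τ₂ be the corresponding terms. Then τ₁τ₂ is τ plus terms obtained by identifying variables across the two parts. These terms, as well as τ₁ and τ₂, are below τ.

Now assume (P1). For each threshold item a, we will find an expression T_a of smaller rank such that, for close H,

∏_a (a − T_a) = 0  (2)

at every injective assignment V → H ∖ X that satisfies the relational items. Summing (2) over these assignments and applying Lemma 3(a) proves the lemma. If there are no threshold items, (2) says that no such assignment exists.

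Fix an m for which (P2) or (P3) fails. In the first case, enlarge X so that every embedding of P_A^m in M fixing the anchors sends a new element into X. In the second case, let b be the offending item, and enlarge X to contain the elements of M used by copies that make b true.

Choose N′ larger than every threshold in τ and larger than |X| plus the number of elements of P_A^m. Write a′ for the item a with threshold N′, and take T_a from (1). When a′ = 1, the petal of a and all its proper subpetals have N′ disjoint copies.

Suppose that (P2) fails. If all a′ equal 1 at an assignment, the assignment extends greedily to an embedding of P_A^m in H whose new elements avoid X. For close H this is impossible. So some a′ is 0, and (2) holds.

Suppose that (P3) fails at b. Let G be the product of θ_β^{N′} over the proper subpetals β of the petal of b. In (2), use G + (1 − G)T_b in place of T_b. If a′ = 0 for some a ≠ b, the factor of a vanishes. If G = 0, then b′ = 0 and the factor of b vanishes. In the remaining case, the assignment extends greedily to an embedding of P_{A∖{b}}^m whose new elements avoid X. A close H has the same facts on X as M, so b = 1 = G, and the factor of b vanishes again. ∎

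### 4.5 Adding Patches

**Lemma 5.** *Let σ have at most r variables and thresholds at most N, and put m₀ = r + Nw. For patches Q₁,…,Q_s anchored in H, there is a polynomial Φ of degree at most r such that*

σ(H + n₁Q₁ + … + n_sQ_s) = Φ(n) *whenever all n_j ≥ m₀.*

*In each of these structures, Φ(0) is the number of satisfying assignments with all values in H.*

*Proof.* An assignment uses new elements from at most r added copies. A witness for one threshold item uses at most Nw further copies. Copies of the same patch are interchangeable, so the truth of each item at the assignment is independent of n once all n_j ≥ m₀.

Group the assignments by the set of copies they use. The count is then a linear combination of the products ∏_j C(n_j, k_j) of binomial coefficients with Σk_j ≤ r, with coefficients independent of n. At n = 0, only the assignments that use no copy remain. ∎

Let iso(σ,τ) be the number of bijections between the variables of σ and τ that carry the items of σ onto those of τ.

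**Lemma 6.** *Let τ be primitive and compatible with itself. Let 𝒮 be a finite set of terms compatible with τ, with profiles at most that of τ. There are replicable patches P_j, anchored at parameters of τ, and integers c_j such that, for σ ∈ 𝒮 and close H,*

Σ_j c_j σ(H + tP_j) − t · iso(σ,τ)

*is independent of the integer t ≥ 1.*

*Proof.* If τ has no items, then it has one variable, and each σ has no items and at most one variable. A single isolated element, with coefficient 1, is the required patch. So assume that the item set A of τ is nonempty.

Let r and N bound the numbers of variables and the thresholds in 𝒮 ∪ {τ}, and put m₀ = r + Nw. In H + tP_S^m, call an element *visible* if it lies in H or in one of the t copies of V. Let v(t,S) count the satisfying assignments of σ that use only visible elements.

Apply Lemma 5 with the clones as patches. For m ≥ m₀, the number v(t,S) is independent of m, and σ(H + tP_S^m) is a polynomial in m of degree at most r whose value at 0 is v(t,S). The (r+1)-st differences of such a polynomial vanish. Hence there are integers λ_m, depending only on r and m₀, with

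v(t,S) = Σ_{m=m₀}^{m₀+r} λ_m σ(H + tP_S^m).

The patches P_S^m are replicable by (P2). It therefore suffices to prove

Σ_{S⊆A} (−1)^{|A∖S|} v(t,S) = t · iso(σ,τ).  (3)

Fix m = m₀ and a visible assignment of σ. Each item of σ is now a Boolean function of S. We make two observations about a threshold item a ∈ A with petal α.

*(i) At each copy of V, the item a holds if and only if a ∈ S.* If a ∈ S, its clones witness it. Suppose that a ∉ S and a holds. The structure H + (t−1)P_S^m is close by Lemma 1, so the part of the witness lying in it embeds in M, fixing the anchors. This contradicts (P3).

*(ii) Let b be a threshold item of σ whose rank is at most that of a. If b depends on whether a ∈ S, then the petal of b, with its root values, is α at one of the copies of V.*

To see this, take disjoint copies witnessing b when a ∈ S. Suppose that none of them uses all the facts of a clone added for a. The facts that a copy uses in such a clone then split into proper subpetals. Move each of these to an unused clone of that subpetal, at the same copy of V. There are enough clones because m ≥ Nw. This gives a witness for b after a is removed from S.

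So if b depends on a, some copy uses all the facts of a clone of α. The roots of b are visible, so the inner elements of this clone are values of inner variables of b. Thus the petal of b has at least as many inner variables and atoms as α. By the ordering of ranks, both numbers are equal. The copy is then exactly that clone, which proves (ii).

The fixed assignment contributes to the left side of (3) only if the product of its items depends on every a ∈ A. Assume that it does. We show, for i = p,…,1, that the items of σ of rank i correspond bijectively to those of τ, the item corresponding to a being the function [a ∈ S].

Suppose this is known above rank i. Then σ has at most as many items of rank i as τ, with the same threshold. Let a ∈ A have rank i. Some item b of σ depends on a. This item is not of higher rank, by the induction hypothesis. It is not relational, since every fact of a clone contains an invisible element. By (ii) and (i), b is a at some copy of V, and equals [a ∈ S]. Different items a give different items b, so we obtain the bijection.

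Consequently σ has at most as many relational items as τ, and no threshold item of σ depends on a relational item of A. Each relational item of A must therefore appear, at some copy of V, as a relational item of σ. This again gives a bijection.

It follows that σ has at most |V| variables. By (P1), the assignment takes as a value some copy of each variable of V, and so exactly one copy of each. By connectivity, these all lie in the same copy of V. The assignment is thus an isomorphism from σ to one of the t copies of τ. Conversely, by (i), each such isomorphism satisfies all items exactly when S = A, and so contributes 1. This proves (3). ∎

**Lemma 7.** *Let τ and σ be as in Lemma 3(a), and let P be a replicable patch anchored in the parameter set X of σ. For close H, the difference σ(H + P) − σ(H) is a fixed linear combination of terms below τ, evaluated in H.*

*Proof.* Consider a threshold item with threshold N whose roots lie in H. It has the same value in H + P as in H. Indeed, a witness has at most Nw elements, including its roots. A close H contains Nw + 1 copies of P that are disjoint outside the anchors. The new elements of one of them avoid the witness, so it can replace the added copy. Hence the assignments into H contribute exactly σ(H).

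Group the other assignments by the nonempty set U of variables sent to new elements of P, and by the values on U. The remaining variables range over H ∖ X. An item not involving U keeps its value in H. A relational item involving U is constant within the group.

Now consider a threshold item θ_α^N with a root in U. In any copy of α, an atom containing that root is a fact of P, so at least one inner variable is sent into P. For each of the N copies, specify which inner variables are sent into P, anchors included, and where. There are finitely many specifications.

For a fixed specification, an atom with no unspecified inner variable is an expression of rank 0 on H. Every other atom must be a fact of H, which is impossible if it contains a new element. Otherwise, these atoms form petals with fewer inner variables than α, and we require disjoint copies of them that avoid the anchors and the roots lying in H. By Lemma 2(b), the item is an expression on H of smaller rank than α.

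Lemma 3(a) now applies to each group. ∎

### 4.6 Matching All Terms

**Proposition 2.** *Every finite set of terms is matchable.*

*Proof.* By Lemma 3(b), it suffices to consider nonempty coherent sets. We use induction on the largest profile. The terms with this profile have the same thresholds, so the same terms are below each of them. Call the terms below them *low*. By Lemma 3(b) and the induction hypothesis, every finite set of low terms is matchable.

Use Lemma 4 to eliminate the nonprimitive terms of largest profile, and enlarge all parameter sets to a common X. It remains to match a finite set 𝒮 consisting of low terms and primitive terms τ₁,…,τ_q of the largest profile. Isomorphic terms now have equal values, so we may assume that the τ_i are pairwise nonisomorphic.

Apply Lemma 6 to each τ_i. List all the resulting patches as P₁,…,P_s, and let cⁱ ∈ ℤˢ be the coefficient vector for τ_i, padded with zeros. Choose r and m₀ as in Lemma 5 for all of 𝒮. Let Φ_σ^H(n) be the polynomial that gives σ(H + Σn_jP_j) when all n_j ≥ m₀.

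For close H, Lemma 1 lets us apply Lemma 6 to each structure H + Σn_jP_j. Writing u_j for the unit vectors, we find that

Σ_j cⁱ_j Φ_σ^H(n + t u_j) − t · iso(σ,τ_i)

is independent of t ≥ 1. It is a polynomial in t, so we may differentiate at t = 0. This gives Σ_j cⁱ_j ∂_jΦ_σ^H(n) = iso(σ,τ_i) for all large integer vectors n, and hence identically. Therefore, for all z₁,…,z_q,

Φ_σ^H(n + Σ_i z_i cⁱ) = Φ_σ^H(n) + Σ_i z_i iso(σ,τ_i).  (4)

Next, apply Lemma 7 to every σ ∈ 𝒮 and every patch Σn_jP_j with n in the grid {m₀,…,m₀+r}ˢ. Collect the low terms that occur, together with the low terms of 𝒮. This finite set is matchable. So for close I we obtain I₁ ⊇ I and J₁ ⊆ M that agree on it. We may require I₁ and J₁ to be (X′,k)-close for any prescribed (X′,k) with X′ ⊇ X, and close enough for all the identities above.

Put d_σ = σ(I₁) − σ(J₁). By Lemma 7,

Φ_σ^{I₁}(n) − Φ_σ^{J₁}(n) = d_σ  (5)

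on the grid. The degrees are at most r, so (5) holds identically.

For low σ we have d_σ = 0. The automorphisms of τ_i act freely on its satisfying assignments, so z_i = d_{τ_i} / iso(τ_i,τ_i) is an integer. Choose n so large that all coordinates of n and of n′ = n + Σz_icⁱ are at least m₀, and set

I′ = I₁ + Σ n_jP_j,  J = J₁ + Σ n′_jP_j.

By (4) and (5), every σ ∈ 𝒮 agrees on I′ and J. By Lemma 1, both structures are (X′,k)-close, and J can be taken inside M. ∎

*Proof of Theorem 2.* Add to Π the indicators of the queries forbidden by the denial constraints. Suppose that no K works. For each K ≥ 1, choose an example (I_K, e_K) whose subexamples with at most K facts lie in Neg, but none of whose extensions has the vector of a member of Neg. Regard I_K as a structure on its active domain. Let (M, e) be an ultraproduct of these examples over a nonprincipal ultrafilter.

Membership in the active domain is expressible by a union of conjunctive queries. So, for w large enough, Section 4.2 shows that each feature evaluated at e is an expression without free variables. It is therefore a linear combination of terms. By Proposition 2, the features are matchable. In particular, there is a pair (X,k), with e in X, such that every (X,k)-close I admits I′ ⊇ I and a finite J ⊆ M that contain E(e) and satisfy Π(I′, e) = Π(J, e).

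Being (X,k)-close is a first-order property of the tuple listing X, and it holds in M. By Łoś's theorem, some (I_K, e_K) is isomorphic to an example (I, e) with I being (X,k)-close. Take I′ and J for this I, and discard elements that occur in no fact. This does not change any feature.

By Łoś's theorem again, (J, e) embeds in (I_L, e_L) for arbitrarily large L. Taking L at least the number of facts of J shows that (J, e) belongs to Neg. In particular, J satisfies the denial constraints. Their indicators are among the features, so I′ satisfies them too. Thus (I′, e) is an extension of (I, e) with the vector of a member of Neg, a contradiction. ∎

The constant K must depend on Neg and not only on Π, because one count determines "e has at least n R-successors" for every n. The compactness argument gives no explicit bound on K.
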